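\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mix}{\overset{\mathcal{M}}{\longrightarrow}}

\begin{document}

\title{Complete fixed-domain expansions and central limit theorems for maximum composite likelihood estimators of Brown-Resnick random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One realization of a Brown-Resnick random field with variogram $\sigma^2\|x\|^{\alpha}$, $\alpha\in(0,1)$, is observed on a square at Poisson sites of intensity $N$. Chenavier and Robert studied the composite likelihood estimators based on the Delaunay edges or triangles, and found an error of order $N^{-\alpha/4}$ driven by local times. We show that this is the first of $\lfloor 2/\alpha\rfloor$ terms of an expansion in powers of $N^{-\alpha/4}$, whose coefficients are functionals of the field. The remainder is of order $N^{-1/2}$, asymptotically Gaussian and asymptotically independent of the field. This holds for pairs and for triples, whether the parameters are estimated separately or jointly. It follows that a jackknife over thinned samples removes all the non-Gaussian terms. The resulting estimators converge at the rates known for Gaussian fields and yield confidence intervals from a single realization.

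\medskip
\noindent\textit{AMS (2020):} 62M30, 62G32, 60F05, 60G60.
\end{abstract}

\section{Introduction}

Max-stable random fields are standard models for spatial extremes. Their full likelihood is rarely computable, so they are usually fitted by composite likelihood (CL). When the data consist of one densely sampled map, maximum composite likelihood estimators (MCLEs) converge slowly and their limits are not Gaussian. In this paper we describe their error down to the order at which a central limit theorem holds, and we use this description for inference. We begin by recalling what is known for Gaussian and for max-stable fields.

\subsection{Estimators for Gaussian random fields under fixed-domain asymptotics}

Under fixed-domain asymptotics, the number $N$ of sites grows while the region that contains them stays bounded (Stein (1999)). For a fractional Brownian field observed on a grid, estimators based on squared increments are asymptotically normal at the rate $N^{1/2}$, up to logarithmic factors (Zhu and Stein (2002)). If the scale and the Hurst parameter are both unknown, their errors become collinear, and a non-diagonal normalization is needed (Brouste and Fukasawa (2018)). MCLEs can be slower, with non-Gaussian limits (Bachoc and Lagnoux (2020)). For Poisson sites, Chenavier and Robert (2025a) proved central limit theorems for squared increments along the Delaunay triangulation, when the Hurst parameter is below $1/2$.

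\subsection{Max-stable random fields under fixed-domain asymptotics}

CL inference for max-stable fields was developed for independent replications at fixed sites (Padoan et al. (2010), Huser and Davison (2013)). With a single realization, a new effect appears. The field is a maximum of spectral functions, each of which is the largest on one cell of a random tessellation (Dombry and Kabluchko (2018)), and increments that cross a cell boundary create a bias. On the line, with spectral functions that are exponential martingales, Robert (2020) found that this bias is a sum of local times and has the same order as the Gaussian fluctuations.

Chenavier and Robert (2022) considered planar Brown-Resnick fields with variogram $\sigma_0^2\|x\|^{\alpha_0}$, $\alpha_0\in(0,1)$. There the bias dominates. Their Theorem 4 gives limits in probability for the pairwise and triplewise MCLEs of $\sigma_0^2$ and of $\alpha_0$, at the rates $N^{\alpha_0/4}$ and $N^{\alpha_0/4}\log N$, when the other parameter is known. This work was developed in Chenavier and Robert (2025b, 2025c). The June 2026 version of the latter is the closest result known to us. It also concerns the first-order term, with one parameter known. These authors point out that their limits do not lead to a usable measure of uncertainty.

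\subsection{Contributions of the paper}

We keep the model, the sampling scheme and the range of parameters of Chenavier and Robert (2022). For the scale parameter, our main result (Theorem \ref{th:main}) reads
\[
\log\frac{\hat\sigma_N^2}{\sigma_0^2}=\sum_{k=1}^{\lfloor2/\alpha_0\rfloor}N^{-k\alpha_0/4}A_k+N^{-1/2}G_N .
\]
The $A_k$ are functionals of the field, and $G_N$ converges to a non-degenerate Gaussian variable independent of the field. Similar expansions hold for $\alpha_0$ and for the joint estimator. The earlier results concern the term $k=1$. We show that removing this term alone never leaves an error of order $N^{-1/2}$ (Proposition \ref{pr:coef}). However, the $A_k$ do not depend on the sites, so they can all be eliminated by comparing MCLEs computed on thinned samples (Theorem \ref{th:jack}). This is an instance of the generalized jackknife of Schucany et al. (1971). Zhang et al. (2005) used subsamples in a similar way for high-frequency data.

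The main step is an expansion for general sums over Delaunay edges or triangles (Theorem \ref{th:sum}). We condition on the fluctuations of the spectral functions at scales larger than $r$. Each summand then becomes a smooth function of $N^{-\alpha_0/4}$, with a $k$-th Taylor coefficient of order at most $r^{-k\alpha_0/2}$. Averaging over the plane gains a factor $r$, because each scale has a finite range of dependence. This controls the coefficients up to $k=2/\alpha_0$, which is the order of the Gaussian term.

The decomposition into scales that we use is familiar from multiplicative chaos (Allez et al. (2013)). The martingale argument is in the spirit of stochastic sewing and reconstruction (L\^e (2020), Kern (2021)). Second-order terms for approximations of the local time of one fractional Brownian motion were obtained by Jaramillo et al. (2021), by other methods.

Section 2 presents the model and bounds on its densities. Section 3 defines the estimators and Section 4 states the main results. All the proofs are in the Supplementary Material at the end of the paper. They do not use the limit theorems quoted above.

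\section{The max-stable Brown-Resnick random fields}

\subsection{Definition}

Let $W$ be a centered continuous Gaussian field on $\R^2$ with $\E(W(x)-W(x'))^2=\sigma^2\|x-x'\|^\alpha$, where $\sigma>0$ and $\alpha\in(0,1)$. Let $(W_i)$ be independent copies of $W$, and let $U_1>U_2>\cdots$ be the points of an independent Poisson process on $(0,\infty)$ with intensity $u^{-2}\dd u$. The Brown-Resnick field $\eta$ is given by
\[
X=\log\eta=\max_{i\ge1}Z_i,\qquad Z_i(x)=\log U_i+W_i(x)-\tfrac12\operatorname{var}W(x).
\]
It is stationary with unit Fr\'echet margins, and its law depends on $W$ only through the variogram (Kabluchko et al. (2009), Theorem 2). The last property follows from the Cameron-Martin formula. It holds on any index set, and for the whole point process $\{Z_i\}$.

Let $\operatorname{gap}(x)$ be the difference between the two largest of the $Z_i(x)$. The local time of the cell boundaries in $\bC=(-1/2,1/2]^2$ is
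\begin{equation}\label{eq:L}
\mathcal L=\lim_{s\downarrow0}\frac1{2s}\int_{\bC}\mathbb I[\operatorname{gap}(x)\le s]\,\dd x .
\end{equation}
We prove in Section \ref{s:coef} that this limit exists in probability. It is the sum of local times denoted by $\sum_{k>j}L_{Z_{k\backslash j}}(0)$ in Chenavier and Robert (2022).

\subsection{Pairwise and triplewise densities}

Let $j\in\{2,3\}$ and let $x_1,\dots,x_j$ be distinct sites. Put $d_{ll'}=\|x_l-x_{l'}\|$ and $a_{ll'}^2=\sigma^2d_{ll'}^\alpha$. Since $\alpha<1$, the $a_{ll'}^2$ satisfy the strict triangle inequality. Hence
\begin{equation}\label{eq:star}
a_{ll'}^2=b_l^2+b_{l'}^2\quad(l\ne l')
\end{equation}
for some $b\in(0,\infty)^j$, with $b_1=b_2$ if $j=2$. If $j=3$, we take for $x_1$ the site opposite the longest side. Then $b_1=\min_lb_l$ for all $(\sigma,\alpha)$. We write $f_b$ for the density of $(X(x_l))_{l\le j}$, and $\bar b=\max(1,b_1,\dots,b_j)$.

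Let $G_1,\dots,G_j$ be independent standard Gaussian variables, with density $\varphi$ and distribution function $\Phi$. For $u\in\R^j$, put
\[
\phi_b(u)=\int_\R\prod_l\frac1{b_l}\varphi\Big(\frac{u_l-z}{b_l}\Big)\dd z=\phi_b(0)e^{-|u|_b^2/2},
\]
where
\begin{equation}\label{eq:Q}
|u|_b^2=\min_z\sum_l\frac{(u_l-z)^2}{b_l^2}=\sum_{l<l'}\frac{b_l^{-2}b_{l'}^{-2}}{\sum_kb_k^{-2}}(u_l-u_{l'})^2 .
\end{equation}
On $\{u_1=0\}$, $\phi_b$ is the density of the increments of $(b_lG_l)_l$, and so of those of $(W(x_l))_l$. The coefficients in \eqref{eq:Q} are positive; see R\"ottger et al. (2023) for this property in multivariate extremes. We deduce from \eqref{eq:Q} that
\begin{equation}\label{eq:norm}
\max_{l\ne l'}\frac{(u_l-u_{l'})^2}{a_{ll'}^2}\le|u|_b^2\le2\sum_{l\ge2}\frac{(u_l-u_1)^2}{a_{1l}^2},
\qquad |u\vee u'|_b^2\le|u|_b^2+|u'|_b^2 .
\end{equation}
The following bounds are uniform over all configurations of sites, including very thin triangles.

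\begin{proposition}\label{pr:dens}
The constants $C$ below depend only on the order of differentiation.

(i) For $h\in(0,1]$, $y\in\R$ and $u_1=0$,
\[
\log f_{hb}\big((y+hu_l)_l\big)=-y-(j-1)\log h+\mathcal H(h,y,u,b),
\]
where $\mathcal H$ is smooth up to $h=0$ and $\mathcal H(0,y,u,b)=\log\phi_b(u)-e^{-y}$. Each derivative of positive order of $\mathcal H$ in $(h,y,\log b)$ is bounded by $C\exp(C|y|+C\bar b(\bar b+|u|_b))$.

(ii) For $\mathbf y\in\R^j$, each derivative of positive order of $\log f_b(\mathbf y)$ in $\log b$ is bounded by $C(\bar b+|\mathbf y|_b)^C(1+\sum_le^{-y_l})$.

(iii) If $\max_lb_l\le1$, then
\[
\big|\log f_b(\mathbf y)+y_1+\max_le^{-y_l}-\log\phi_b(\mathbf y)\big|\le C\max_lb_l\,\big(1+|\mathbf y|_b^2+\max_le^{-2y_l}\big).
\]
\end{proposition}

\section{The weighted CL approach}

\subsection{The randomized sampling scheme}

The sites form a Poisson process $P_N$ of intensity $N$ on $\R^2$, independent of the spectral functions. By a simplex we mean the set of vertices of an edge ($j=2$) or of a triangle ($j=3$) of the Delaunay triangulation of $P_N$. Let $\cT_{j,N}$ be the set of simplices whose lexicographically smallest vertex lies in $\bC$. These are the sets $E_N$ and $DT_N$ of Chenavier and Robert (2022). For a field $Y$ and a simplex $t$, we write $Y(t)=(Y(x))_{x\in t}$.

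\subsection{The CL objective functions and the CL estimators}

Up to a Jacobian that is free of the parameters, the objective function is
\[
\ell_{j,N}(\sigma,\alpha)=\sum_{t\in\cT_{j,N}}\log f_{b(t;\sigma,\alpha)}(X(t)),
\]
with $b(t;\sigma,\alpha)$ given by \eqref{eq:star}. Throughout, $\mathrm S_\sigma\subset(0,\infty)$ and $\mathrm S_\alpha\subset(0,1)$ are compact sets whose interiors contain the true values $\sigma_0$ and $\alpha_0$. Let $\hat\sigma_{j,N}$ maximize $\ell_{j,N}(\cdot,\alpha_0)$ over $\mathrm S_\sigma$, and let $\hat\alpha_{j,N}$ maximize $\ell_{j,N}(\sigma_0,\cdot)$ over $\mathrm S_\alpha$. The joint MCLE $(\bar\sigma_{j,N},\bar\alpha_{j,N})$ maximizes $\ell_{j,N}$ over $\mathrm S_\sigma\times\mathrm S_\alpha$. Any measurable maximizers may be used.

Following Brouste and Fukasawa (2018), we measure errors with the local parameter
\[
\vt_N(\sigma,\alpha)=\Big(\log\frac{\sigma^2}{\sigma_0^2}-\frac{\alpha-\alpha_0}2\log N,\ \alpha-\alpha_0\Big)^{\!\top}.
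\]

\section{Main results}

We first expand general increment sums. We then turn to the MCLEs, and finally to their jackknife version. The index $j\in\{2,3\}$ is fixed and often omitted.

\subsection{Definitions and notations}

Put
\[
H=\alpha_0/2,\qquad\eps=N^{-1/2},\qquad h=\eps^H=N^{-\alpha_0/4},\qquad K=\lfloor1/H\rfloor\ge2 .
\]
We write $G_N\mix\cN(0,\Sigma)$ (mixing convergence) if $(G_N,\xi)$ converges in distribution to $(G,\xi)$ for every $\sigma(\eta)$-measurable $\xi$, where $G\sim\cN(0,\Sigma)$ is independent of $\xi$.

Each simplex is written $t=x_t+\eps\tau_t$, where $x_t$ is its centroid and $\tau_t$ is its shape. By stationarity and scaling, the pairs $(x_t,\tau_t)$ have intensity $N\,\dd x\,\mu(\dd\tau)$. The measure $\mu$ does not depend on $N$ and is invariant under $\tau\mapsto-\tau$. Its mass is $3$ if $j=2$ and $2$ if $j=3$ (Schneider and Weil (2008), Theorem 10.2.9).

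From now on, $d_{ll'}$ are the side lengths of $\tau$, $\underline d$ is the smallest of them and $D$ is the largest. The letter $w$ denotes a weight of the form
\[
w(\tau)=C(1+|\log\underline d|)^Ce^{CD},
\]
where $C$ may change from line to line. Let $b_\tau(\vt)$ solve \eqref{eq:star} for $a_{ll'}^2=\sigma_0^2e^{\vt_1}d_{ll'}^{\alpha_0+\vt_2}$, so that
\begin{equation}\label{eq:scale}
b(t;\sigma,\alpha)=h\,b_{\tau_t}(\vt_N(\sigma,\alpha)).
\end{equation}
Unless stated otherwise, $a_{ll'}$ refers to $\vt=0$. We put $|u|_\tau=|u|_{b_\tau(0)}$.

A \emph{kernel} is a measurable function $g_\tau(h,y,u)$ of $\tau$, $h\in[0,1]$, $y\in\R$ and $u\in\R^j$ with the following properties.
\begin{itemize}
\item[(K1)] It depends on $\tau$ only through the $d_{ll'}$, and on $u$ only through the $u_l-u_1$. If $j=2$, then $g_\tau(h,y_1,(y_1,y_2)/h)$ is symmetric in $(y_1,y_2)$.
\item[(K2)] It is smooth in $(h,y)$. Each derivative in $(h,y)$, including that of order zero, is bounded by $w(\tau)\exp(C|y|+C(1+D^H)|u|_\tau)$ for some $w$ and $C$.
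\item[(K3)] $g_\tau(0,y,u)=q_\tau(u)$ is the sum of a quadratic form in $u$ and a constant.
\end{itemize}
The kernel is \emph{centered} if $\E q_\tau(W(\tau))=0$ for all $\tau$. Kernels may be vector-valued.

\subsection{Expansions of increment sums for the Brown-Resnick random field}

For a kernel $g$, let
\[
g^\eps(x,\tau)=g_\tau\big(h,X(x+\eps\tau_1),X(x+\eps\tau)/h\big),\qquad
S_N(g)=\frac1N\sum_{t\in\cT_{j,N}}g^\eps(x_t,\tau_t),
\]
where $\tau_1$ is the first vertex of $\tau$. Let also
\begin{equation}\label{eq:Gamma}
\Gamma(q)=\E\sum_{t\in\cT_{j,1}}\sum_{t'}\operatorname{cov}\big(q_{\tau_t}(W(t)),q_{\tau_{t'}}(W(t'))\,\big|\,P_1\big),
\end{equation}
where $t'$ runs over all the simplices of $P_1$. We shall see that this sum converges absolutely.

\begin{theorem}\label{th:sum}
For every centered kernel $g$, there are $\sigma(\eta)$-measurable random variables $B_1(g),\dots,B_K(g)$ such that, as $N\to\infty$,
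\[
\sqrt N\Big(S_N(g)-\sum_{k=1}^KN^{-k\alpha_0/4}B_k(g)\Big)\mix\cN(0,\Gamma(q)).
\]
\end{theorem}

The squared increment sums of Chenavier and Robert (2022) correspond to $g=|u|_\tau^2-(j-1)$. The limiting covariance is the same as for a single fractional Brownian field: the cell boundaries affect only the $B_k$.

\subsection{Asymptotic properties of the MCLEs}

The limiting score of a simplex is $q_\tau=\nabla_\vt\log\phi_{b_\tau(\vt)}|_{\vt=0}$. For this $q$, put
\[
\Gamma=\Gamma(q),\qquad J=\int\E\big[q_\tau(W(\tau))\,q_\tau(W(\tau))^\top\big]\,\mu(\dd\tau).
\]
These $2\times2$ matrices depend only on $j$ and $\alpha_0$.

\begin{theorem}\label{th:main}
Let $j\in\{2,3\}$ and $\alpha_0\in(0,1)$. The matrices $J$ and $\Gamma$ are positive definite. For $1\le k\le K$, there are random vectors $\mathbf A_k\in\R^2$ and random rational functions $A_k(\cdot)$ without real poles, all $\sigma(\eta)$-measurable, such that, as $N\to\infty$,
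\begin{align*}
\sqrt N\Big(\log\frac{\hat\sigma_{j,N}^2}{\sigma_0^2}-\sum_{k=1}^KN^{-k\alpha_0/4}A_k(0)\Big)&\mix\cN(0,\Gamma_{11}/J_{11}^2),\\
\sqrt N\Big(\frac{\log N}2(\alpha_0-\hat\alpha_{j,N})-\sum_{k=1}^KN^{-k\alpha_0/4}A_k\Big(\frac{-2}{\log N}\Big)\Big)&\mix\cN(0,\Gamma_{11}/J_{11}^2),\\
\sqrt N\Big(\vt_N(\bar\sigma_{j,N},\bar\alpha_{j,N})-\sum_{k=1}^KN^{-k\alpha_0/4}\mathbf A_k\Big)&\mix\cN(0,J^{-1}\Gamma J^{-1}).
\end{align*}
\end{theorem}

The coefficients are polynomials in the variables $B_k(g)$ attached to the derivatives of the log-likelihood; see \eqref{eq:formal}. In the notation of Theorem 1 of Chenavier and Robert (2022), $\Gamma_{11}/J_{11}^2$ equals $\sigma_{V_2}^2/3$ for pairs and $\sigma_{V_3}^2/8$ for triples. The next proposition identifies the first term and shows that further terms are really present.

\begin{proposition}\label{pr:coef}
(i) The variables $A_1(s)$ and $\mathbf A_1$ are deterministic multiples of $\mathcal L-\frac12\int_\bC\eta(x)^{-1}\dd x$. For $j=2$, with $D$ the length of the typical Delaunay edge,
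\[
A_1(0)=-\frac{4\sigma_0\E[D^{\alpha_0/2}]}{3\sqrt\pi}\Big(\mathcal L-\frac12\int_\bC\frac{\dd x}{\eta(x)}\Big).
\]
(ii) For $j\in\{2,3\}$ and every even $k\le K$, we have $\PP[A_k(0)\ne0]>0$.
\end{proposition}

Part (i) is included for comparison, and we do not claim the first-order behavior as new. The limit displayed in Theorem 4 of Chenavier and Robert (2022) involves $\mathcal L$ only, while their later version (2025c) describes the limits as centered. The integral of $1/\eta$ comes from the part of the score of order $h$, which is lost if the score is replaced by its limit. By part (ii), there is always a term of order $N^{-\alpha_0/2}$, which exceeds $N^{-1/2}$. Moreover, the number of non-zero terms is unbounded as $\alpha_0\to0$.

\subsection{Gaussian inference from a single realization}

Let $K_*=\lfloor2/\min\mathrm S_\alpha\rfloor$ and fix $1=p_0>p_1>\dots>p_{K_*}>0$. Give the sites independent uniform marks in $[0,1]$. Let $(\bar\sigma^{(m)},\bar\alpha^{(m)})$ be the joint MCLE computed from the triangulation of the sites with mark at most $p_m$. Define
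\[
\omega_m(\alpha)=\prod_{l\ne m}\frac1{1-(p_l/p_m)^{\alpha/4}},\qquad T(\alpha)=\sum_{m=0}^{K_*}\omega_m(\alpha)\bar\alpha^{(m)} .
\]
Let $\tilde\alpha_N$ be the result of applying $T$ to $\bar\alpha^{(0)}$ exactly $K_*$ times, and let
\[
\log\tilde\sigma_N^2=\sum_{m=0}^{K_*}\omega_m(\tilde\alpha_N)\Big(\log(\bar\sigma^{(m)})^2+\frac{\tilde\alpha_N-\bar\alpha^{(m)}}2\log(p_mN)\Big).
\]
These estimators use no unknown quantity. They are well defined with probability tending to one.

\begin{theorem}\label{th:jack}
For $j\in\{2,3\}$, as $N\to\infty$,
\[
\sqrt N\,\vt_N(\tilde\sigma_N,\tilde\alpha_N)\mix\cN(0,\Sigma(\alpha_0)).
\]
The matrix $\Sigma(\alpha_0)$, given in \eqref{eq:Sigma}, is deterministic, positive definite, free of $\sigma_0$ and continuous in $\alpha_0$.
\end{theorem}

Thus, when both parameters are unknown, $\tilde\alpha_N$ and $\tilde\sigma_N^2$ are asymptotically normal and centered, at the rates $\sqrt N$ and $\sqrt N/\log N$. The interval $\tilde\alpha_N\pm z(\Sigma_{22}(\tilde\alpha_N)/N)^{1/2}$ has asymptotic coverage $2\Phi(z)-1$. This remains true conditionally on any event of positive probability determined by $\eta$.

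If $\alpha_0$ is known, $\tilde\sigma_N^2N^{-(\tilde\alpha_N-\alpha_0)/2}$ estimates $\sigma_0^2$ at the rate $\sqrt N$. If $\sigma_0$ is known, $\tilde\alpha_N-2\log(\tilde\sigma_N^2/\sigma_0^2)/\log N$ estimates $\alpha_0$ at the rate $\sqrt N\log N$. We do not claim that the variances are the smallest possible, and the weights $\omega_m$ may be large when $\alpha_0$ is small.

\appendix
\section*{Supplementary Material}

We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and ``with high probability'' for ``with probability tending to one''.

\section{Proof of Proposition \ref{pr:dens}}

By \eqref{eq:star}, $(X(x_l))_l$ has distribution function $e^{-V}$, where
\begin{equation}\label{eq:V}
V(\mathbf y)=\E\max_le^{b_lG_l-b_l^2/2-y_l}=\int_\R e^{-z}\Big(1-\prod_l\Phi\Big(\frac{y_l-z}{b_l}+\frac{b_l}2\Big)\Big)\dd z .
\end{equation}
Hence $f_b=e^{-V}\sum_\pi\prod_{A\in\pi}(-\partial_AV)$, where $\pi$ runs over the partitions of $\{1,\dots,j\}$. Also $V=-\sum_l\partial_lV$. With $hb$ in place of $b$ and $y_l=y+hu_l$, we find $-\partial_AV=e^{-y}h^{1-|A|}\Lambda_A$, where
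\[
\Lambda_A=\int_\R e^{-hz}\prod_{l\in A}\frac{\varphi(v_l)}{b_l}\prod_{l\notin A}\Phi(v_l)\,\dd z,\qquad v_l=\frac{u_l-z}{b_l}+\frac{hb_l}2 .
\]
Write $\Lambda=\Lambda_{\{1,\dots,j\}}$ and $\Lambda_\pi=\prod_{A\in\pi}\Lambda_A$. Then
\begin{equation}\label{eq:H}
\mathcal H=\log\Lambda-e^{-y}\sum_l\Lambda_{\{l\}}+\log\Big(1+\sum_{|\pi|\ge2}(he^{-y})^{|\pi|-1}\frac{\Lambda_\pi}\Lambda\Big).
\end{equation}
At $h=0$ we have $\Lambda=\phi_b(u)$ and $\sum_l\Lambda_{\{l\}}=1$. Put $M=2(\bar b+|u|_b)$.

\medskip\noindent\emph{Step 1: derivatives of $\Lambda_A$.} We show that, for each derivative $\partial$ in $(h,\log b)$,
\begin{equation}\label{eq:dL}
|\partial\Lambda_A|\le CM^C\Lambda_A,\qquad|\partial_h\log\Lambda_A|\le C\bar bM .
\end{equation}
Since $u_1=0$ and $a_{1l}\le\sqrt2b_l$, \eqref{eq:norm} gives $|v_l+z/b_l|\le M$. Write the integrand of $\Lambda_A$ as $e^{\psi(z)}$ and let $\mathrm m=\varphi/\Phi$. Recall that $v^-\le\mathrm m(v)\le1+v^-$ for all $v$, and that $\mathrm m(v)\le1/v$ for $v>0$. We have
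\[
\psi'(z)=-h+\sum_{l\in A}v_l/b_l-\sum_{l\notin A}\mathrm m(v_l)/b_l .
\]
For $z>0$, the index $1$ contributes at most $v_1/b_1$, and each other index at most $M/b_1$. So $\psi'(z)\le-1/b_1$ for $z\ge4Mb_1$.

Now let $b_A=\min_{l\in A}b_l$ and $z\le-7Mb_A$. An index of $A$ with $b_l=b_A$ contributes at least $6M/b_A$, and the other indices of $A$ contribute positively. An index $l\notin A$ with $b_l\ge b_A$ contributes at least $-2M/b_A$. If $b_l<b_A$, then $v_l\ge b_A/b_l$ and the contribution is at least $-1/b_A$. Since $h\le M/b_A$, we get $\psi'(z)\ge1/b_A$.

Under the probability measure $e^{\psi(z)}\dd z/\Lambda_A$, both $z^+/b_1$ and $z^-/b_A$ are therefore stochastically smaller than $7M$ plus a standard exponential variable. So the variables
\[
|z|/\bar b,\qquad|v_l|\ \ (l\in A),\qquad v_l^-\ \ (l\notin A)
\]
have $p$-th moments at most $C_pM^p$. Each derivative of $v_l$ is bounded by $|v_l|+\bar b$, and $\mathrm m(v)|v|^p\le C_p(1+v^-)^{p+1}$. Thus $|\partial e^\psi|/e^\psi$ is bounded by a polynomial in $\bar b$ and these variables. This gives the first bound in \eqref{eq:dL}. The second follows from $\partial_h\psi=-z-\sum_{l\in A}b_lv_l/2+\sum_{l\notin A}b_l\mathrm m(v_l)/2$.

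\medskip\noindent\emph{Step 2: the ratios $\Lambda_\pi/\Lambda$.} At $h=0$, $\Lambda_A$ is the integral of $\phi_b$ over the convex set $\{\mathbf z\le u,\ \mathbf z_A=u_A\}$. Let $\mathbf z^A$ minimize $|\cdot|_b$ on this set. There we have $|\mathbf z|_b^2\ge|\mathbf z^A|_b^2+|\mathbf z-\mathbf z^A|_b^2$, so that
\[
\Lambda_A\le\kappa_Ae^{-|\mathbf z^A|_b^2/2},\qquad\kappa_A=\int_\R\prod_{l\in A}\frac{\varphi(z/b_l)}{b_l}\dd z\asymp\frac{b_A}{\prod_{l\in A}b_l}.
\]
Since $u=\bigvee_{A\in\pi}\mathbf z^A$, \eqref{eq:norm} gives $|u|_b^2\le\sum_{A\in\pi}|\mathbf z^A|_b^2$. Hence $\Lambda_\pi/\Lambda\le Cb_1^{-1}\prod_{A\in\pi}b_A\le C\bar b^2$ at $h=0$. By \eqref{eq:dL},
\begin{equation}\label{eq:ratio}
\Lambda_\pi/\Lambda\le C\bar b^2e^{Ch\bar bM},\qquad\Lambda_{\{l\}}\le e^{Ch\bar bM}\qquad(0\le h\le1).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} Part (i) follows from \eqref{eq:H}--\eqref{eq:ratio}. The first bound in \eqref{eq:dL} passes to sums of products of the $\Lambda_A$ with positive coefficients. With $h=1$ and $V\le\sum_le^{-y_l}$, this gives (ii).

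For (iii), take $h=\max_lb_l$ and apply \eqref{eq:H} with $b/h$ in place of $b$, so that $M=2(1+|\mathbf y|_b)$. The first term differs from its value at $h=0$ by at most $ChM$. By \eqref{eq:V}, $V/\max_le^{-y_l}\in[1,1+Ch]$. By \eqref{eq:ratio}, the last term lies between $0$ and $Ch(M+e^{-2y_1})$. \qed

\section{Proof of Theorem \ref{th:sum}}

By the Cram\'er-Wold device and the linearity of the construction below, we may take $g$ real-valued.

\subsection{Estimates for the Poisson-Delaunay triangulation}

Every disc whose boundary passes through two sites contains one of the two half-discs that have these sites as a diameter. By the Slivnyak-Mecke formula, $\mu$ therefore has a density in $(\tau_l-\tau_1)_{l\ge2}$ bounded by $Ce^{-\pi D^2/8}$. In particular,
\begin{equation}\label{eq:mu}
\mu(D>s)\le Ce^{-cs^2},\qquad\int w\,(1+\underline d^{-1})\,\dd\mu<\infty\quad\text{for every weight }w.
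\end{equation}

\begin{lemma}\label{le:design}
For every weight $w$, every $p\ge1$ and every square $Q$ of side at least $\eps$, we have $\|\sum_{x_t\in Q}w(\tau_t)\|_p\le CN|Q|$.
\end{lemma}

\begin{proof}
By scaling and Minkowski's inequality, we may take $N=1$ and $|Q|=1$. Let $n_Q$ be the number of terms. By \eqref{eq:mu}, outside an event of probability $Ce^{-cs^2}$, all these simplices have diameter at most $s$. Then $n_Q$ is at most the cube of the number of sites within distance $s$ of $Q$. So $n_Q$ has moments of all orders. We conclude with $(\sum w)^p\le n_Q^p(\sum w^{2p})^{1/2}$ and the Cauchy-Schwarz inequality.
\end{proof}

Call a simplex \emph{regular} if it has an empty circumscribed disc of radius at most $\eps\log N$. The regular simplices with centroid in a given set are determined by the sites within distance $2\eps\log N$ of that set. Their intensity is $N\,\dd x\,\mu_N(\dd\tau)$, with $\mu_N\le\mu$. The circumradius of the typical triangle has density $2\pi^2s^3e^{-\pi s^2}$ (Schneider and Weil (2008), Theorem 10.4.4). Hence $\mu-\mu_N$ has mass $O(N^{-p})$ for all $p$. With high probability, all the simplices of $\cT_{j,N}$ are thus regular. \emph{From now on, sums over $t$ are restricted to the regular simplices of $\cT_{j,N}$, unless stated otherwise.}

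\subsection{Decomposition into scales}\label{s:scales}

Let $\mathrm k\ne0$ be a smooth radial function supported in the disc of radius $1/2$, and let $\rho=\mathrm k*\mathrm k$. We normalize $\mathrm k$ so that $2\int_0^\infty(\rho(0)-\rho(x/s))s^{2H-1}\dd s=\sigma_0^2\|x\|^{2H}$. For a white noise $\mathcal W$ on $\R^2\times(0,\infty)$ and $0<r\le1$, put
\begin{align*}
Y^r(x)&=\int_{s\le r}\mathrm k\Big(\frac{x-z}s\Big)s^{H-3/2}\,\mathcal W(\dd z,\dd s),\\
W(x)&=Y^1(x)+\int_{s>1}\Big(\mathrm k\Big(\frac{x-z}s\Big)-\mathrm k\Big(\frac{-z}s\Big)\Big)s^{H-3/2}\,\mathcal W(\dd z,\dd s).
\end{align*}
Then $W$ has the required variogram, and we build $\eta$ from independent copies of it. The field $W-Y^1$ and the function $\operatorname{var}W$ are smooth. The field $Y^r$ is stationary, with covariance $\int_0^r\rho(x/s)s^{2H-1}\dd s$, range of dependence $r$ and variance $\nu_r^2=\nu_1^2r^{2H}$. It is independent of $W-Y^r$, whose variogram $e_r$ satisfies
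\begin{equation}\label{eq:er}
0\le e_r(x)\le C\|x\|^2r^{2H-2}.
\end{equation}

Since $iU_i\to1$ and $\sup_{[-1,1]^2}|W|$ has Gaussian tails, $\sup_{[-1,1]^2}Z_i\to-\infty$ almost surely. So the events $\Omega_n=\{X=\max_{i\le n}Z_i\text{ on }[-1,1]^2\}$ increase to an event of probability one. We fix $n$, condition on the $U_i$ and the $W_i-Y_i^1$, and cut off the smooth part of each $Z_i$ outside $[-1,1]^2$. Until Section \ref{s:end}, we thus work in the \emph{reduced model}
\[
X=\max_{i\le n}Z_i,\qquad Z_i=m_i+Y_i^1,
\]
where the $m_i$ are deterministic smooth functions with compact support. Constants may depend on $n$ and on the $m_i$.

Let $\cF_r$ be generated by the white noises at scales $s\in(r,1]$, and let $\E_r=\E[\,\cdot\,|\cF_r]$. We have $Z_i=m_i^r+Y_i^r$, where $m_i^r$ is Gaussian and $\cF_r$-measurable, and
\begin{equation}\label{eq:grad}
\|\nabla^km_i^r(x)\|_p\le C_pr^{H-k},\qquad k=1,2 .
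\end{equation}
Below, $\eps\le r\le1$ and $\lambda=\eps/r$. The \emph{normalized increments} of a field $Y$ on $x+\eps\tau$ are the variables $(Y(x+\eps\tau_l)-Y(x+\eps\tau_1))/(ha_{1l})$, $l\ge2$. Those of $Z_i$ are Gaussian with bounded mean and variance. Those of $m_i^r$ and of $W-Y^r$ have $L^p$ norm at most $C_p(\lambda D)^{1-H}$.

\subsection{The contribution of one simplex}

Let $\iota(x)$ be the smallest index that maximizes $m_i^r(x)$, and let $\tilde q(x,\tau)=q_\tau(Z_{\iota(x)}(x+\eps\tau)/h)$.

\begin{lemma}\label{le:one}
Uniformly in $x$, and in $x'$ with $\|x-x'\|\le r$,
\[
\|g^\eps(x,\tau)-\tilde q(x,\tau)\|_2\le wr^{H/8},\qquad\|\E_r\tilde q(x,\tau)\|_2\le w\lambda^{2-2H},\qquad\PP[\iota(x)\ne\iota(x')]\le Cr^{H/2}.
\]
\end{lemma}

\begin{proof}
The differences $Z_i(x)-Z_{i'}(x)$ have bounded densities, so $\PP[\operatorname{gap}(x)\le r^{H/2}]\le Cr^{H/2}$. By Chebyshev's inequality, all the $m_i^r(x)$ and $m_i^r(x')$ are within $r^{H/2}/2$ of $Z_i(x)$ outside an event of probability $Cr^H$. This proves the third bound. The same holds for the $Z_i(x+\eps\tau_l)$ outside an event of probability $wr^H$.

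Off these events, $X=Z_{\iota(x)}$ on the simplex, and so $|g^\eps-\tilde q|\le h\sup|\partial_hg|$. By (K2) and \eqref{eq:norm}, this supremum, $g^\eps$ and $\tilde q$ have $L^4$ norms at most $w$. H\"older's inequality gives the first bound.

Let $q^\circ_\tau$ be the quadratic part of $q_\tau$. By (K2), $|q^\circ_\tau(u)|\le w|u|_\tau^2$. Since $g$ is centered,
\[
\E_r\tilde q=q^\circ_\tau\big(m^r_{\iota(x)}(x+\eps\tau)/h\big)-\E q^\circ_\tau\big((W-Y^r)(x+\eps\tau)/h\big),
\]
and the second bound follows.
\end{proof}

The next lemma is the core of the proof. Define $\delta>0$ by $1+\delta=\min((K+1)H,\,2-2H)$, and put $\bar g^\eps(x,\tau)=\frac12(g^\eps(x,\tau)+g^\eps(x,-\tau))$.

\begin{lemma}\label{le:taylor}
There are functions $M_{k,r}(x,\tau)$ of $(m_i^r(x))_{i\le n}$, not depending on $\eps$, such that, uniformly in $x$ and in $\eps\le r\le1$,
\[
\Big\|\E_r\bar g^\eps(x,\tau)-\sum_{k=1}^Kh^kM_{k,r}(x,\tau)\Big\|_2\le w\lambda^{1+\delta}.
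\]
\end{lemma}

\begin{proof}
By (K1), $g^\eps(x,\tau)$ and $g^\eps(x,-\tau)$ are the same function of the $n\times j$ arrays $(Z_i(x+\eps\tau_l))_{i,l}$ and $(Z_i(x-\eps\tau_l))_{i,l}$. We first expand the mean of this function for a simpler array. Let $c_0>0$ be a small constant, and write $\mathsf m_i=m_i^r(x)$.

\medskip\noindent\emph{Step 1: a frozen array.} By \eqref{eq:star}, the segment or triangle with sides $a_{ll'}$ has no obtuse angle, so its circumradius $R$ is at most $CD^H$. Place its circumcenter at the origin and take the scalar products of its vertices with a standard Gaussian vector. This gives $\zeta\in\R^j$ with $\E\zeta_l^2=R^2$ and $\E(\zeta_l-\zeta_{l'})^2=a_{ll'}^2$.

For $0\le h\le(c_0r/(1+D))^H$, we have $\nu^2:=\nu_r^2-h^2R^2\ge\nu_r^2/2$. Consider the array $\mathsf m_i+\nu G_i'+h\zeta_{il}$, where the $G_i'$ are standard Gaussian, the $\zeta_i$ are copies of $\zeta$, and all are independent. Its rows have covariance $\nu_r^2-h^2a_{ll'}^2/2$. Let $\Psi(h)$ be the mean of our function for this array, with $\mathsf m$ fixed.

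We split according to the set $I$ of rows that attain the maximum in at least one column. Let $i_0=\min I$. For $i\in I$, substitute $\mathsf m_i+\nu G_i'=z+hs_i$, with $s_{i_0}=0$. The column maxima are $z+hu_l$, where $u_l=\max_{i\in I}(s_i+\zeta_{il})$. The condition that each row of $I$ attains one of them defines a set $\mathcal D_I(\zeta)\subset\R^{|I|-1}$ of values of $s$. This set depends neither on $h$ nor on $z$. A row $i\notin I$ stays below the maxima if and only if $\mathsf m_i+\nu G'_i<z+hs_i$, where now $s_i:=\min_l(u_l-\zeta_{il})$. With $v_i=(z+hs_i-\mathsf m_i)/\nu$, we obtain
\begin{equation}\label{eq:Psi}
\Psi(h)=\sum_I\E\int_{\mathcal D_I(\zeta)}\int_\R g_\tau(h,z+hu_1,u)\,\frac{\varphi(v_{i_0})}\nu\prod_{i\in I\setminus\{i_0\}}\frac h\nu\varphi(v_i)\prod_{i\notin I}\Phi(v_i)\,\dd z\,\dd s .
\end{equation}
The integrand is smooth in $h$, up to $h=0$. On $\mathcal D_I(\zeta)$, all the $|s_i|$ and $|u_l|$ are at most $4|\zeta|$, where $|\zeta|=\max|\zeta_{il}|$. Also $|u|_\tau^2\le\sum_i|\zeta_i|_\tau^2$ by \eqref{eq:norm}. Moreover,
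\[
|\partial_h^p\nu^{-1}|\le wr^{-Hp}\nu^{-1},\qquad|\partial_h^pv_i|\le wr^{-Hp}(|v_i|+|s_i|),\qquad h/\nu\le C.
\]
Hence the $p$-th derivative of each factor with $i\ne i_0$ is bounded by $wr^{-Hp}(1+|\zeta|)^p$. For the factor $i_0$, the same bound holds with an extra factor $\nu^{-1}e^{-v_{i_0}^2/4}$. Using (K2), $|z|\le|\mathsf m|+C|v_{i_0}|$ and Gaussian exponential moments, we get
\begin{equation}\label{eq:dPsi}
|\Psi^{(p)}(h)|\le wr^{-Hp}e^{C|\mathsf m|}.
\end{equation}
Put $M_{k,r}=\Psi^{(k)}(0)/k!$. We have $\Psi(0)=\E q_\tau(\zeta)=0$. If $\lambda(1+D)\le c_0$, Taylor's formula gives
\[
\Big\|\Psi(h)-\sum_{k=1}^Kh^kM_{k,r}\Big\|_2\le w\lambda^{(K+1)H}.
\]
If $\lambda(1+D)>c_0$, the lemma is immediate, because $\|\bar g^\eps\|_2\le w$ and $\|h^kM_{k,r}\|_2\le w$.

\medskip\noindent\emph{Step 2: comparison with the true arrays.} Let $\lambda(1+D)\le c_0$. Describe the $i$-th row $(z_l)_l$ of an array by the coordinates $(z_1-\mathsf m_i)/\nu_r$ and $(z_l-z_1)/(ha_{1l})$, $l\ge2$.

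For the frozen array, these coordinates are centered with unit variances. Within a row, the first has correlation $O((\lambda D)^H)$ with the others. If $j=3$, the other two have correlation $b_1^2/(a_{12}a_{13})\le1/2$. So their covariance matrix $\mathsf C_0$ has its eigenvalues in $[1/4,2]$ if $c_0$ is small.

Given $\cF_r$, the two true arrays are Gaussian, with row covariance $\nu_r^2-h^2a_{ll'}^2/2+e_r(\eps(\tau_l-\tau_{l'}))/2$. In our coordinates, they have a common covariance matrix $\mathsf C$ and means $\theta_\pm$. By \eqref{eq:er} and \eqref{eq:grad},
\begin{equation}\label{eq:comp}
|\mathsf C-\mathsf C_0|\le C(\lambda D)^{2-2H},\qquad\|\theta_\pm\|_p\le C_p(\lambda D)^{1-H},\qquad\|\theta_++\theta_-\|_p\le C_p(\lambda D)^{2-H}.
\end{equation}
For the first bound, the block of $\mathsf C_0-\mathsf C$ with $l,l'\ge2$ is the covariance of the normalized increments of $W-Y^r$. Its other non-zero entries have size $e_r(\eps(\tau_l-\tau_1))/(2\nu_rha_{1l})$. The last bound holds because the terms in $\nabla m_i^r(x)$ cancel between $\tau$ and $-\tau$. What remains of the $l$-th increment has $L^p$ norm at most $C_p\eps^2d_{1l}Dr^{H-2}$.

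Let $\Theta(\theta,\mathsf C')$ be the mean of our function when the coordinates have law $\cN(\theta,\mathsf C')$. We differentiate the Gaussian density and use (K2) and \eqref{eq:norm}. For $\mathsf C'$ with eigenvalues in $[1/8,4]$, the first two derivatives of $\Theta$ are then bounded by $w\exp(C|\mathsf m|+C(1+D^H)|\theta|)$. The $\theta_\pm$ and $\mathsf m$ are Gaussian and bounded in $L^2$. So Taylor's formula, H\"older's inequality and \eqref{eq:comp} give
\[
\|\E_r\bar g^\eps-\Psi(h)\|_2=\big\|\tfrac12\Theta(\theta_+,\mathsf C)+\tfrac12\Theta(\theta_-,\mathsf C)-\Theta(0,\mathsf C_0)\big\|_2\le w\lambda^{2-2H}.\qedhere
\]
\end{proof}

We need two more properties of the coefficients. First, since $KH<1+\delta$, letting $\eps\to0$ in Lemma \ref{le:taylor} determines them uniquely. Hence they form martingales:
\begin{equation}\label{eq:mart}
\E_{r'}M_{k,r}=M_{k,r'}\qquad(r\le r').
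\end{equation}
Second, there is $\delta'\in(0,H/8)$ such that
\begin{equation}\label{eq:gain}
\|M_{k,r}(x,\tau)\|_2\le wr^{-kH+\delta'},\qquad1\le k\le K .
\end{equation}
To see this, let $c=H/(8(1+\delta))$ and $\eps_*=r^{1+c}$. For all $\eps\le\eps_*$, Lemmas \ref{le:one} and \ref{le:taylor} give $\|\sum_k\eps^{kH}M_{k,r}\|_2\le wr^{c(1+\delta)}$. Lagrange interpolation at equally spaced points of $[0,\eps_*^H]$ yields
\[
\|M_{k,r}\|_2\le w\eps_*^{-kH}r^{c(1+\delta)}\le wr^{-kH+c\delta},
\]
because $kH\le1$. So we can take $\delta'=c\delta$.

\subsection{Summation over the scales}

From now on $r$ is a power of $1/2$. Suppose that $r\le1/2$ and that $F(x)$ is a function of the values of the $m_i^r$ within distance $rD$ of $x$. Given $\cF_{2r}$, the variables $F(x)$ and $F(x')$ are independent when $\|x-x'\|>2r(1+D)$. Expanding the square, we get
\begin{equation}\label{eq:basic}
\Big\|\int_\bC(F(x)-\E_{2r}F(x))\,\dd x\Big\|_2\le C(1+D)\,r\,\sup_x\|F(x)\|_2 .
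\end{equation}
Let $B_{k,r}=\int\!\int_\bC M_{k,r}\,\dd x\,\dd\mu$. By \eqref{eq:mart}--\eqref{eq:basic}, $\|B_{k,r}-B_{k,2r}\|_2\le Cr^{1-kH+\delta'}$. The exponent is positive, even if $kH=1$. So $B_{k,r}$ has a limit $B_k$ in $L^2$ as $r\to0$, and
\begin{equation}\label{eq:B}
h^k\|B_k-B_{k,r}\|_2\le Cr^{1+\delta'}\qquad(\eps\le r).
\end{equation}
The remainder in Lemma \ref{le:taylor} is also a martingale in the scale. We apply \eqref{eq:basic} to it at each dyadic scale $s\in[r,1/2]$, and Lemma \ref{le:taylor} itself at $s=1$. This gives
\begin{equation}\label{eq:rem}
\Big\|\int\!\!\int_\bC\E_r\bar g^\eps\,\dd x\,\dd\mu-\sum_{k=1}^Kh^kB_{k,r}\Big\|_2\le C\sum_{s}s\,(\eps/s)^{1+\delta}\le C\eps\lambda^\delta .
\end{equation}
Fix $\beta>0$ with $(1-\beta)(1+\delta')>1$, and take $r\asymp\eps^{1-\beta}$. Then $\lambda\to0$, and the bounds \eqref{eq:B} and \eqref{eq:rem} are $o(\eps)$.

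Let $\tau_*$ be the lexicographically smallest vertex of $\tau$. By Campbell's formula,
\[
\E_rS_N(g)=\int\!\!\int_{\bC-\eps\tau_*}\E_rg^\eps(x,\tau)\,\dd x\,\mu_N(\dd\tau).
\]
By Lemma \ref{le:one}, the integrand has $L^2$ norm $o(1)\,w$. So replacing $\bC-\eps\tau_*$ by $\bC$, and $\mu_N$ by $\mu$, costs $o(\eps)$. By the symmetry of $\mu$, we may then replace $g^\eps$ by $\bar g^\eps$. Therefore
\begin{equation}\label{eq:coarse}
\Big\|\E_rS_N(g)-\sum_{k=1}^Kh^kB_k\Big\|_2=o(\eps).
\end{equation}

\subsection{The Gaussian term}\label{s:clt}

\emph{Step 1: reduction to a quadratic form.} Let $\tilde q^0(x,\tau)=\tilde q(x,\tau)-\E_r\tilde q(x,\tau)$ and $F=g^\eps-\tilde q^0$. By Lemma \ref{le:one}, $\|F(x,\tau)\|_2\le w(r^{H/8}+\lambda^{2-2H})$. Group the terms of $N^{-1}\sum_tF(x_t,\tau_t)$ into $O(r^{-2})$ squares of side $r$. Given $\cF_r$, each group is independent of all but a bounded number of the others. The conditional mean of the whole sum is $\E_rS_N(g)$. Lemma \ref{le:design} thus gives
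\begin{equation}\label{eq:fine}
\Big\|S_N(g)-\E_rS_N(g)-\frac1N\sum_t\tilde q^0(x_t,\tau_t)\Big\|_2\le Cr(r^{H/8}+\lambda^{2-2H})=o(\eps).
\end{equation}
Here we used $r\lambda^{2-2H}=\eps\lambda^{1-2H}$ and $H<1/2$.

Put $\Delta_{tt'}=1+\|x_t-x_{t'}\|/\eps$. The second derivatives of the variograms of $Y^r$ and $W$ are bounded by $C\|x\|^{2H-2}$. Hence two normalized increments $\xi_t$ and $\xi_{t'}$ of either field satisfy
\begin{equation}\label{eq:cov}
|\operatorname{cov}(\xi_t,\xi_{t'})|\le w(\tau_t)w(\tau_{t'})\Delta_{tt'}^{2H-2}.
\end{equation}
Indeed, we integrate along the two edges if $\|x_t-x_{t'}\|$ exceeds twice the sum of the diameters, and we use the bound $1$ otherwise. By Lemma \ref{le:design} for squares of side $\eps$, and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:pairs}
\frac1N\E\sum_{t,t'}w(\tau_t)w(\tau_{t'})\,\mathbb I[k\le\Delta_{tt'}<k+1]\le Ck,\qquad k\ge1,
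\end{equation}
even if $t'$ runs over all the simplices.

Denote the bilinear form of $q^\circ_\tau$ by the same symbol, and let $\iota_t=\iota(x_t)$. Then $N^{-1/2}\sum_t\tilde q^0(x_t,\tau_t)=L_N+Q_N$, where
\[
L_N=\frac2{\sqrt N}\sum_tq^\circ_{\tau_t}\Big(\frac{m^r_{\iota_t}(t)}h,\frac{Y^r_{\iota_t}(t)}h\Big),
\]
and $Q_N$ is the sum $N^{-1/2}\sum_tq^\circ_{\tau_t}(Y^r_{\iota_t}(t)/h)$ centered given $(\cF_r,P_N)$. For $Y^r$, the covariance \eqref{eq:cov} vanishes when $\|x_t-x_{t'}\|>2r$. Consequently
\[
\E L_N^2\le C\lambda^{2-2H}\sum_{k\le3/\lambda}k^{2H-1}\le C\lambda^{2-4H}\to0 .
\]

\medskip\noindent\emph{Step 2: the variance.} Let $c^r_{tt'}$ be the covariance of $q_{\tau_t}(Y^r(t)/h)$ and $q_{\tau_{t'}}(Y^r(t')/h)$ given $P_N$, and let $c_{tt'}$ be its analogue for $W$. Then
\[
\operatorname{var}(Q_N|\cF_r,P_N)=\frac1N\sum_{t,t'}\mathbb I[\iota_t=\iota_{t'}]\,c^r_{tt'} .
\]
By Isserlis' formula, \eqref{eq:cov} and \eqref{eq:er},
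\[
|c^r_{tt'}|+|c_{tt'}|\le w(\tau_t)w(\tau_{t'})\Delta_{tt'}^{4H-4},\qquad|c^r_{tt'}-c_{tt'}|\le w(\tau_t)w(\tau_{t'})\lambda^{2-2H}.
\]
By \eqref{eq:pairs}, the pairs with $\Delta_{tt'}>k$ contribute $O(k^{4H-2})$ in $L^1$, uniformly in $N$. In particular, \eqref{eq:Gamma} converges absolutely. For fixed $k$ and $\Delta_{tt'}\le k$, Lemma \ref{le:one} allows us to replace $\mathbb I[\iota_t=\iota_{t'}]c^r_{tt'}$ by $c_{tt'}$. We may also let $t'$ run over all the simplices, since with high probability this only affects those $t$ within $O(\eps\log N)$ of $\partial\bC$. We now rescale to unit intensity and apply the mean ergodic theorem to $P_1$. This shows that $\operatorname{var}(Q_N|\cF_r,P_N)$ and $N^{-1}\sum_{t,t'}c_{tt'}$ both converge in probability to $\Gamma(q)$.

\medskip\noindent\emph{Step 3: normality.} Given $(\cF_r,P_N)$, $Q_N$ is the centered version of $N^{-1/2}\xi^\top\mathsf A\xi$. Here $\xi$ is the Gaussian vector of all the normalized increments, and $\mathsf A$ is block diagonal with norm at most $\max_tw(\tau_t)$. By Lemma \ref{le:design}, the largest sum of weights over the $O(N)$ squares of side $\eps$ that cover $[-1,1]^2$ is $O_\PP(N^c)$, for every $c>0$. By \eqref{eq:cov}, the absolute row sums of the covariance matrix of $\xi$ are then uniformly $O_\PP(N^{H+2c})$.

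After diagonalization, $Q_N=\sum_k\gamma_k(\chi_k-1)$, where the $\chi_k$ are conditionally independent $\chi^2_1$ variables. We have $\max_k|\gamma_k|=O_\PP(N^{H-1/2+3c})\to0$ for small $c$, and $2\sum_k\gamma_k^2\to\Gamma(q)$. By Lyapunov's theorem, the conditional law of $Q_N$ converges in probability to $\cN(0,\Gamma(q))$. As $r\to0$, $\cF_r$ increases to the $\sigma$-field of all the fields. So the convergence is mixing with respect to that $\sigma$-field. Together with \eqref{eq:coarse} and \eqref{eq:fine}, this proves the convergence in the reduced model.

\subsection{Return to the Brown-Resnick field}\label{s:end}

We integrate over the variables on which we conditioned. This gives the convergence for $\max_{i\le n}Z_i$, with coefficients $B_k^{(n)}$.

Such a convergence determines its coefficients. Indeed, consider the conditional characteristic function of $h^{-k}(S_N-\sum_{l<k}h^lB_l)$ at a point $s$, given all the fields. It converges weakly in $L^2$ to $e^{\mathrm isB_k}$ if $kH<1$, and to $e^{\mathrm isB_k-s^2\Gamma(q)/2}$ if $kH=1$. By induction on $k$, we get $B_k^{(n')}=B_k^{(n)}$ on $\Omega_n$ for $n'>n$. We define $B_k(g)=B_k^{(n)}$ on $\Omega_n$. Since $\PP[\Omega_n]\to1$, the convergence holds for $X$.

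Finally, $S_N$ is a function of $(\eta,P_N)$, and $P_N$ is independent of the fields. So the same induction shows that the conditional characteristic functions, and hence the $B_k(g)$, are $\sigma(\eta)$-measurable. \qed

\medskip
We shall also use kernels that are not centered. Let $c(\tau)=\E q_\tau(W(\tau))$ and $B_0(g)=\int c\,\dd\mu$. We group the simplices into squares of side $\eps\log N$, as for \eqref{eq:fine}, and get $N^{-1}\sum_tc(\tau_t)=B_0(g)+O_\PP(\eps\log N)$. With $B_k(g)=B_k(g-c)$ for $k\ge1$, it follows that
\begin{equation}\label{eq:noncent}
S_N(g)=\sum_{k=0}^Kh^kB_k(g)+O_\PP(\eps\log N).
\end{equation}

\section{Proof of Theorem \ref{th:main}}

We write $\ell_N(\vt)$ for $\ell_{j,N}/N$, as a function of $\vt=\vt_N(\sigma,\alpha)$, and we put $u_t=X(t)/h$. The three estimators maximize $\ell_N$ over the admissible points of the form $\vt=Ez$, where $E$ is respectively
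\[
(1,0)^\top,\qquad(1,-2/\log N)^\top,\qquad\text{the $2\times2$ identity matrix}.
\]
Let $\hat\vt=E\hat z$ be the maximizer. The $O_\PP(1)$ bounds on sums below come from taking expectations in the reduced model and using \eqref{eq:mu}.

\subsection{The derivatives of the log-likelihood are kernels}

Let $j=3$. Let $d'\le d''$ be the lengths of the sides at the vertex $l$, and $d'''$ that of the opposite side. Then $2b_l^2=\sigma_0^2e^{\vt_1}(d'^\alpha+d''^\alpha-d'''^\alpha)$. By concavity, $d'''^\alpha\le d''^\alpha+\alpha d'^\alpha$, so the bracket is at least $(1-\alpha)d'^\alpha$. Its $k$-th derivative in $\alpha$ is bounded by
\[
C(1+\max|\log d_{ll'}|)^k\,(d'^\alpha+|d''^\alpha-d'''^\alpha|)\le wd'^\alpha .
\]
So all the derivatives of positive order of $\log b_\tau(\vt)$ are bounded by weights, uniformly for $\alpha$ in a compact subset of $(0,1)$. For $j=2$ this is immediate. By Proposition \ref{pr:dens}(i) and \eqref{eq:scale}, for each multi-index $\mathbf n$,
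\[
g^{[\mathbf n]}_\tau(h,y,u)=\partial_\vt^{\mathbf n}\nabla_\vt\mathcal H\big(h,y,(u_l-u_1)_l,b_\tau(\vt)\big)\big|_{\vt=0}
\]
is a kernel, and $\partial^{\mathbf n}\nabla\ell_N(0)=S_N(g^{[\mathbf n]})$. The score $g^{[0]}$ is centered, with limit $q$.

Theorem \ref{th:sum} and \eqref{eq:noncent} give $\nabla\ell_N(0)=O_\PP(h)$ and $\nabla^2\ell_N(0)\to-J$ in probability. If $\theta^\top J\theta=0$, the derivative of the Gaussian covariance in the direction $\theta$ vanishes. This means that $\theta_1+\theta_2\log d_{ll'}=0$ for $\mu$-almost all $\tau$, so $\theta=0$. Thus $J$ is positive definite.

By \eqref{eq:norm},
\begin{equation}\label{eq:chg}
|u|^2_{b_\tau(\vt)}\le Ce^{-\vt_1}(\underline d^{-|\vt_2|}+D^{|\vt_2|})|u|_\tau^2 .
\end{equation}
With Proposition \ref{pr:dens}(ii), this shows that the derivatives of $\ell_N$ of orders $1$ to $K+2$ are uniformly $O_\PP(1)$ on a small fixed ball around $0$.

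\subsection{Consistency}

The entries of $b(t;\sigma,\alpha)$ tend to zero, uniformly over regular simplices and admissible parameters. By Proposition \ref{pr:dens}(iii), up to a term free of $\vt$ and uniformly over admissible $\vt$,
\begin{equation}\label{eq:contrast}
\ell_N(\vt)=-\frac{(j-1)|\cT_{j,N}|}{2N}\vt_1+k_{0,N}(\vt_2)-(1+o_\PP(1))e^{-\vt_1}k_{1,N}(\vt_2)+o_\PP(1),
\end{equation}
where
\[
k_{0,N}(s)=\frac1N\sum_t\log\phi_{b_{\tau_t}(0,s)}(0),\qquad k_{1,N}(s)=\frac1{2N}\sum_t|u_t|^2_{b_{\tau_t}(0,s)} .
\]
For fixed $s$, the summands restricted to $\{\underline d>c\}$ are kernels. The other terms are negligible as $c\to0$, by \eqref{eq:mu}, \eqref{eq:chg} and $|s|<1$. So both sums converge in probability, by \eqref{eq:noncent}. By \eqref{eq:Q}, the derivatives in $s$ of the summands are bounded by $w(1+\underline d^{-1})(1+|u_t|^2_{\tau_t})$. The convergence is therefore uniform in $s$. The limit of $k_{1,N}$ is continuous and positive.

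Comparing $\ell_N(\hat\vt)$ with $\ell_N(0)$ in \eqref{eq:contrast}, we see that $\hat\vt_1$ is tight. On bounded sets, the right-hand side of \eqref{eq:contrast} converges uniformly to the continuous function $\int\E\log\phi_{b_\tau(\vt)}(W(\tau))\,\mu(\dd\tau)$. By the Kullback-Leibler inequality, this function has its only maximum at $0$. Hence $\hat\vt\to0$ in probability.

With probability arbitrarily close to one, $\ell_N$ is uniformly strictly concave on a small ball around $0$. Since $\nabla\ell_N(0)=O_\PP(h)$, the map $z\mapsto\ell_N(Ez)$ has a critical point of order $O_\PP(h)$ in this ball. That point is admissible with high probability, because $h\log N\to0$. It is therefore equal to $\hat z$. So $\hat z=O_\PP(h)$, and $E^\top\nabla\ell_N(E\hat z)=0$ with high probability.

\subsection{Inversion of the score equation}

Let $G_N=\sqrt N(\nabla\ell_N(0)-\sum_{k=1}^Kh^kB_k(g^{[0]}))$, so that $G_N\mix\cN(0,\Gamma)$. Define the random polynomial
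\[
\mathcal P(h,\vt)=\sum_{|\mathbf n|\le K}\sum_{k=0}^KB_k(g^{[\mathbf n]})\,h^k\frac{\vt^{\mathbf n}}{\mathbf n!}.
\]
We have $h^{K+1}+h\eps\log N=o(\eps)$. For $\vt=O_\PP(h)$, Taylor's formula and \eqref{eq:noncent} thus give
\begin{equation}\label{eq:score}
\nabla\ell_N(\vt)=\mathcal P(h,\vt)+\eps G_N+o_\PP(\eps).
\end{equation}
Since $\mathcal P(0,0)=0$ and $\partial_\vt\mathcal P(0,0)=-J$, the equation
\begin{equation}\label{eq:formal}
E^\top\mathcal P\Big(h,\,E\sum_{k\ge1}z_kh^k\Big)=0
\end{equation}
has a unique solution in formal power series. Each $z_k$ is a polynomial in the $B_l(g^{[\mathbf n]})$ and in the entries of $E$ and $(E^\top JE)^{-1}$. We put $A_k(s)=z_k$ for $E=(1,s)^\top$, and $\mathbf A_k=z_k$ when $E$ is the identity.

Let $z^*=\sum_{k\le K}z_kh^k$. By \eqref{eq:score} and \eqref{eq:formal}, $E^\top\nabla\ell_N(Ez^*)=\eps E^\top G_N+o_\PP(\eps)$. The Hessian of $\ell_N$ is $-J+o_\PP(1)$ on the segment from $Ez^*$ to $E\hat z$. Hence
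\begin{equation}\label{eq:final}
\hat z=\sum_{k=1}^Kz_kh^k+\eps(E^\top JE)^{-1}E^\top G_N+o_\PP(\eps).
\end{equation}
This proves the three convergences. The positivity of $\Gamma$ is proved at the end of Section \ref{s:jack}. \qed

\section{Proof of Proposition \ref{pr:coef}}\label{s:coef}

\emph{Part (i).} We work in the reduced model with $n\ge2$ and $g=g^{[0]}$. Differentiating \eqref{eq:Psi} at $h=0$ gives
\begin{equation}\label{eq:M1}
M_{1,r}(x,\tau)=\E_r\dot g_\tau(X(x))+c_\tau[q]\,\mathfrak l_r(x),\qquad\dot g_\tau(y)=\E\,\partial_hg_\tau(0,y,\zeta),
\end{equation}
where
\[
\mathfrak l_r(x)=\sum_{i<i'}\int_\R\frac{\varphi(v_i)\varphi(v_{i'})}{\nu_r^2}\prod_{i''\ne i,i'}\Phi(v_{i''})\,\dd z,\qquad v_i=\frac{z-m_i^r(x)}{\nu_r},
\]
and, with $\zeta'$ an independent copy of $\zeta$,
\[
c_\tau[q]=2\E\big[q_\tau(\zeta)\min_l(\zeta_l-\zeta'_l)\big]+\E\int_{\min_l(\zeta_l-\zeta'_l)}^{\max_l(\zeta_l-\zeta'_l)}q_\tau\big(\zeta\vee(s+\zeta')\big)\,\dd s .
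\]

We first compute $\dot g_\tau$. A Gaussian integration gives
\begin{equation}\label{eq:logL}
\log\Lambda=\log\phi_b(u)+h\,\mathrm{lin}_b(u)-h^2\beta_b,\qquad\beta_b=\frac18\Big(\sum_lb_l^2-\frac{(j-2)^2}{\sum_lb_l^{-2}}\Big)>0,
\end{equation}
where $\mathrm{lin}_b$ is linear. By \eqref{eq:V} and \eqref{eq:H}, $\partial_h\mathcal H|_{h=0}=\mathrm{lin}_b+e^{-y}\chi_b/\phi_b$ on $\{u_1=0\}$, with
\[
\chi_b(u)=\sum_{|\pi|=2}\Lambda_\pi|_{h=0}-\phi_b(u)\,\E\max_l(b_lG_l-u_l).
\]
In the second term of $c_\tau[q]$, restrict to the case where $\zeta$ is the larger vector exactly on $A$. The increments of the maximum then have density $\Lambda_A\Lambda_{A^c}|_{h=0}$. Moreover, $\E[q(\zeta)\zeta_1]=0$ when $q$ is even. Therefore $c_\tau[q]=2\int q\chi_b$ for every even polynomial $q$ in the increments. Since $c_\tau[1]=0$ by symmetry, we have $\int\chi_b=0$ for all $b=b_\tau(\vt)$. Differentiating in $\vt$, we obtain
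\[
\dot g_\tau(y)=e^{-y}\int\phi_b\nabla_\vt(\chi_b/\phi_b)=-e^{-y}\int q_\tau\chi_b=-\tfrac12c_\tau[q]e^{-y}.
\]

Next let $F_s(x)=(2s)^{-1}\mathbb I[\operatorname{gap}(x)\le s]$. Given $\cF_r$, $\operatorname{gap}(x)$ has a continuous density on $[0,\infty)$, bounded by $Cr^{-H}$ and equal to $2\mathfrak l_r(x)$ at $0$. So $\E_rF_s\le Cr^{-H}$, and $\E_rF_s\to\mathfrak l_r$ as $s\to0$. Summing \eqref{eq:basic} over the scales below $r$ gives $\|\int_\bC(F_s-\E_rF_s)\|_2\le Cr^{1-H}$, uniformly in $s$. Hence the limit \eqref{eq:L} exists and equals $\lim_{r\to0}\int_\bC\mathfrak l_r$. For $n$ large, the gap of the reduced model is that of the full model on $\bC$. By \eqref{eq:M1},
\[
B_1(g^{[0]})=\Big(\mathcal L-\frac12\int_\bC\frac{\dd x}{\eta(x)}\Big)\int c_\tau[q]\,\mu(\dd\tau).
\]
The first assertion follows, because $z_1=(E^\top JE)^{-1}E^\top B_1(g^{[0]})$.

For $j=2$, let $G$ and $G'$ be the normalized increments of $\zeta$ and $\zeta'$, and let $a=\sigma_0D^H$. The first component of $q_\tau(\zeta)$ is $(G^2-1)/2$. As $s$ crosses an interval of length $a|G-G'|$, the normalized increment of $\zeta\vee(s+\zeta')$ moves linearly from $G$ to $G'$. The first component of $c_\tau[q]$ is thus
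\[
\frac a2\,\E\Big[|G-G'|\Big(\frac{G^2+GG'+G'^2}3-\frac{G^2+G'^2}2\Big)\Big]=-\frac a{12}\E|G-G'|^3=-\frac{2a}{3\sqrt\pi}.
\]
Since $\mu$ has mass $3$ and $J_{11}=3/2$, we obtain the stated formula.

\medskip\noindent\emph{Part (ii).} Given $U_1=e^c$, the maximum of the other spectral functions is dominated by an independent copy of $\eta$. So $\PP[\Omega_1|U_1=e^c]\to1$ as $c\to\infty$. It is therefore enough to consider the reduced model with $n=1$ and with $m_1$ replaced by $m_1+c$, and to show that $A_k(0)$ converges in probability to a non-zero constant.

This shift amounts to replacing $y$ by $y+c$ in the kernels. By \eqref{eq:H}--\eqref{eq:ratio},
\[
g^{[\mathbf n]}_\tau(h,y+c,u)=\partial^{\mathbf n}_\vt\nabla_\vt\log\Lambda|_{\vt=0}+e^{-c}g'_{c},
\]
where the kernels $g'_c$ vanish at $h=0$ and satisfy (K2) uniformly in $c\ge0$. The $B_k$ are linear in the kernel. Their $L^2$ bounds depend on it only through the constants in (K2). So the contribution of $e^{-c}g_c'$ tends to zero.

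For $n=1$ and a kernel free of $y$, \eqref{eq:Psi} reduces to $\Psi(h)=\E g_\tau(h,0,\zeta)$. By \eqref{eq:logL}, at $\vt=(z,0)^\top$ we have
\[
\E\log\Lambda=\text{const}-\frac{j-1}2(z+e^{-z})-h^2e^z\beta_{b_\tau(0)}.
\]
Up to order $K$, the limit of \eqref{eq:formal} is thus $e^{-z}-1=\bar\beta h^2e^z$, with $\bar\beta=J_{11}^{-1}\int\beta_{b_\tau(0)}\dd\mu>0$. So $e^z$ is the generating function of the Catalan numbers at $-\bar\beta h^2$, and
\[
z=\sum_{l\ge1}\frac1{2l}\binom{2l}l(-\bar\beta)^lh^{2l}.
\]
All the even coefficients are non-zero. \qed

\section{Proof of Theorem \ref{th:jack}}\label{s:jack}

\emph{Step 1: joint convergence.} The $m$-th sample is a Poisson process of intensity $p_mN$, independent of the fields. Let $\vt^{(m)}=\vt_{p_mN}(\bar\sigma^{(m)},\bar\alpha^{(m)})$. By \eqref{eq:final},
\[
\vt^{(m)}=\sum_{k=1}^Kp_m^{-k\alpha_0/4}h^k\mathbf A_k+\eps p_m^{-1/2}J^{-1}G_N^{(m)}+o_\PP(\eps),
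\]
with the same $\mathbf A_k$ for all $m$. The $\omega_m(\alpha)$ are the Lagrange weights at $0$ for the nodes $p_m^{-\alpha/4}$. Hence $\sum_m\omega_m(\alpha)=1$, and $\sum_m\omega_m(\alpha)p_m^{-k\alpha/4}=0$ for $1\le k\le K_*$. Since $K\le K_*$,
\begin{equation}\label{eq:rich}
\sum_m\omega_m(\alpha_0)\vt^{(m)}=\eps J^{-1}\tilde G_N+o_\PP(\eps),\qquad\tilde G_N=\sum_m\omega_m(\alpha_0)p_m^{-1/2}G_N^{(m)} .
\end{equation}

In Section \ref{s:clt} we may use the same $r$, and so the same $\iota$, for all the samples. Up to $o_\PP(1)$, each linear combination of the components of $\tilde G_N$ is then a quadratic form like $Q_N$, summed over the simplices of the $K_*+1$ triangulations. Lemma \ref{le:design} applies to each triangulation. So \eqref{eq:cov} and \eqref{eq:pairs} also hold for pairs of simplices from different ones. Steps 2 and 3 of that section then apply, with the ergodic theorem for the marked Poisson process. We get $\tilde G_N\mix\cN(0,\tilde\Gamma)$. The matrix $\tilde\Gamma$ is given by \eqref{eq:Gamma}, with both sums extended over all the triangulations, and with the summand
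\begin{equation}\label{eq:summand}
\omega_m(\alpha_0)\,p_m^{-1}\,q_{\tau_t}\big(p_m^{H/2}W(t)\big)
\end{equation}
for a simplex $t=x_t+p_m^{-1/2}\tau_t$ of the $m$-th one. It does not depend on $\sigma_0$. The covariance bounds are locally uniform in $\alpha_0$, so $\tilde\Gamma$ and $J$ are continuous by dominated convergence.

\medskip\noindent\emph{Step 2: the estimated weights.} By \eqref{eq:rich}, $T(\alpha_0)=\alpha_0+O_\PP(\eps)$. Also $T'(\alpha)=\sum_m\omega_m'(\alpha)(\bar\alpha^{(m)}-\alpha_0)=O_\PP(h)$, uniformly near $\alpha_0$. The starting point is $\alpha_0+O_\PP(h)$. By induction, the $l$-th iterate equals $T(\alpha_0)+O_\PP(h\eps+h^{l+1})$. Hence $\tilde\alpha_N=T(\alpha_0)+o_\PP(\eps)$.

By the definition of $\tilde\sigma_N$, the first component of $\vt_N(\tilde\sigma_N,\tilde\alpha_N)$ is
\[
\sum_m\omega_m(\tilde\alpha_N)\Big(\vt_1^{(m)}+\frac{\tilde\alpha_N-\alpha_0}2\log p_m\Big).
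\]
Replacing $\omega_m(\tilde\alpha_N)$ by $\omega_m(\alpha_0)$ costs $O_\PP(h\eps)$. The convergence in the theorem now follows from \eqref{eq:rich}, with
\begin{equation}\label{eq:Sigma}
\Sigma(\alpha_0)=\mathsf MJ^{-1}\tilde\Gamma J^{-1}\mathsf M^\top,\qquad\mathsf M=\begin{pmatrix}1&\frac12\sum_m\omega_m(\alpha_0)\log p_m\\0&1\end{pmatrix}.
\end{equation}

\medskip\noindent\emph{Step 3: positivity.} Suppose that $\theta^\top\tilde\Gamma\theta=0$, and work at unit intensity. Up to a constant, the scalar product of $\theta$ with \eqref{eq:summand} is a linear combination of the $(W(x)-W(x'))^2$ over the sides $\{x,x'\}$ of $t$. Let $\mathsf a_{xx'}$ be the total coefficient of a side, summed over the finitely many simplices that contain it.

Fix $c\in(0,1)$, and call a site isolated if no other site lies within distance $c$ of it. The variables $Y^c(x)$ at the isolated sites are independent of each other, of $Y^c$ at the other sites, and of $W-Y^c$. We project the sum over a large window on the products $Y^c(x)Y^c(x')$ of such variables. This shows that its conditional variance is at least $4\nu_c^4\sum\mathsf a_{xx'}^2$. The last sum is over the sides with isolated ends whose simplices are all counted in the window. By the ergodic theorem, $\mathsf a_{xx'}=0$ almost surely for all sides with isolated ends. Letting $c\to0$, we find that all the $\mathsf a_{xx'}$ vanish.

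Now keep the functions \eqref{eq:summand} fixed, but give $W$ parameters $(\sigma,\alpha)$ close to $(\sigma_0,\alpha_0)$. By stationarity, the mean of the sum per unit area may be computed side by side or simplex by simplex. Both computations converge absolutely, by \eqref{eq:mu}. The first shows that the scalar product of this mean with $\theta$ does not depend on $(\sigma,\alpha)$. For the second, recall that $q$ is a score with information $J$. To first order, the mean is therefore $J\sum_m\omega_m(\alpha_0)\vt_{p_m}(\sigma,\alpha)$. This is an invertible affine function of $(\log\sigma^2,\alpha)$, so $\theta=0$.

Thus $\tilde\Gamma$ and $\Sigma(\alpha_0)$ are positive definite. The same argument with a single triangulation shows that $\Gamma$ is positive definite. \qed

\end{document}
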